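\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal R}
\newcommand{\len}{{\rm len}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\diam}{{\rm diam}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\wid}{{\rm width}}

\title{An approximation scheme for traveling salesman paths\\
through rays and lines in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A TSP path for a set of regions is an open curve that meets all of them.
For $n$ rays in the plane, Dumitrescu (2012) approximated the shortest TSP
path within a factor of $2.24$ in linear time, and later algorithms for
closed tours yield the factor $2$ in polynomial time. We give a
$(1+\eps)$-approximation for any set of $n$ rays and lines. For fixed
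$\eps>0$, it runs on a real RAM in $n^{1+o(1)}$ time with success probability
at least $1/2$, or deterministically in $n^{2+o(1)}$ time. We also show that
$2$ is the threshold for linear time in the algebraic computation tree model:
every constant ratio above $2$ is attainable in $O(n)$ time, whereas every
constant ratio below $2$ requires $\Omega(n\log n)$ time, even for vertical
rays.

\medskip
\noindent\textbf{\small Keywords}:
Traveling salesman problem with neighborhoods, approximation scheme,
dynamic programming, lower bound, rays, lines.
\end{abstract}

\section{Introduction} \label{sec:intro}

In the traveling salesman problem with \emph{neighborhoods}, which goes back
to Arkin and Hassin~\cite{AH94}, the sites to be visited are regions, and
touching a region anywhere counts as a visit. A closed curve that meets all
the regions is a \emph{TSP tour}. A curve that meets all the regions, with no
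condition on its two endpoints, is a \emph{TSP path}. In both cases the
length is to be minimized.

For $n$ lines or $n$ rays in the plane, Dumitrescu~\cite{D12}, improving on
Jonsson~\cite{J02}, obtained four linear-time approximations. The ratios are
$1.28$ for tours of lines and of rays, $1.42$ for paths through lines, and
$2.24$ for paths through rays. Approximation schemes are known for the first
three problems. Antoniadis, Fleszar, Hoeksma and Schewior~\cite{AFHS19} gave
a linear-time scheme for tours and paths through hyperplanes in any fixed
dimension. Tours of rays are covered by the work on minimum-perimeter
intersecting polygons: Dumitrescu and Jiang~\cite{DJ12} gave an approximation
scheme, and Antoniadis, de Berg, Kisfaludi-Bak and Skarlatos~\cite{ABKS22}
gave a fully polynomial scheme, as well as an exact polynomial-time algorithm
for segments that extends to rays.

For the fourth problem, paths through rays, the best ratio we are aware of is
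$2$. It is obtained by returning a shortest tour, since a path traversed
forth and back is a tour. The schemes above rely on the fact that the convex
hull of the curve decides which neighborhoods are visited. For paths and rays
this fails: a ray can start inside the hull and escape without meeting the
path. Our main result is an approximation scheme for this problem. The model
of computation is the real RAM with square roots.

\begin{theorem}\label{T1}
Given a set of $n$ rays and lines in the plane, and $0<\eps\le 1$:
{\rm (i)} A randomized algorithm computes in
$2^{(1/\eps)^{O(1)}}\, n^{1+o(1)}$ time a TSP path whose length, with
probability at least $1/2$, is at most $1+\eps$ times the optimum.
{\rm (ii)} A TSP path of length at most $1+\eps$ times the optimum can be
computed deterministically in $2^{(1/\eps)^{O(1)}}\, n^{2+o(1)}$ time.
\end{theorem}

For fixed $\eps$, the time in (i) is
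$n\cdot 2^{O(\sqrt{\log n}\,(\log\log n)^4)}$. Unlike the scheme for lines,
a deterministic scheme for rays cannot run in linear time in the algebraic
model.

\begin{theorem}\label{T2}
Let $0<\eps<1$ be fixed.
{\rm (i)} Given $n$ rays and lines in the plane, a $(1+\eps)$-approximate TSP
tour and a $(2+\eps)$-approximate TSP path can be computed in $O(n)$ time.
{\rm (ii)} Every algebraic computation tree that, given $n$ vertical rays,
lists in order the vertices of a $(2-\eps)$-approximate polygonal TSP path
has depth $\Omega(n\log n)$.
\end{theorem}

Part (i) is a simple adaptation of the scheme in~\cite{DJ12}; it is included
to show that the constant $2$ in part (ii) is sharp. For points, lower bounds
of this type are due to Das, Kapoor and Smid~\cite{DKS96}, and they hold for
every constant ratio. Table~\ref{table} compares the bounds.

\begin{table}[t]
\begin{center}
\begin{tabular}{||c|c|c||} \hline
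Ratio & Time & Reference \\ \hline \hline
$2.24$ & $O(n)$ & \cite{D12} \\ \hline
$2$ & polynomial & shortest tour, \cite{ABKS22} \\ \hline \hline
$1+\eps$ & $n^{1+o(1)}$ randomized, $n^{2+o(1)}$ deterministic
 & Theorem~\ref{T1} \\ \hline
$2+\eps$ & $O(n)$ & Theorem~\ref{T2}(i), after~\cite{DJ12} \\ \hline
$2-\eps$ & $\Omega(n\log n)$ for algebraic computation trees
 & Theorem~\ref{T2}(ii) \\ \hline
\end{tabular}
\end{center}
\caption{Earlier and new bounds for TSP paths through $n$ rays; $\eps$ is fixed.}
\label{table}
\end{table}

The algorithm of Theorem~\ref{T1} is a dynamic program on Arora's shifted
quadtree~\cite{A98}. The difficulty is that a ray may be visited far from its
apex, so a subproblem has to know which of its rays are visited elsewhere.
We enclose each part of the path in a grid polygon, and add short detours to
the vertices of the polygon. In~\cite{AFHS19} this is done once, for the whole
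curve; here it is done in every cell of the quadtree. Two facts keep the
number of subproblems small. First, a short curve is thin at most scales, so
polygons with about $\sqrt{\log n}$ vertices suffice (Lemmas~\ref{L4}
and~\ref{L5}). Second, for arithmetic reasons, very few vertices of the much
larger polygons matter to the rays that start in a given cell
(Lemma~\ref{L7}).

\paragraph{Preliminaries.}
The input is a set $\R$ of $n$ rays and lines, and $L$ is the length of a
shortest TSP path $\gamma^*$ for $\R$. We write $x(p),y(p)$ for the
coordinates of a point $p$, and $\len$, $\conv$, $\diam$ for length, convex
hull and diameter. The least width of a strip containing a set $A$ is
$\wid(A)$. The line containing $\rho\in\R$ is $\ell(\rho)$. Paths may
intersect themselves. Logarithms are in base $2$.

Convex hulls remain useful for the rays whose apexes are out of the way.

\begin{observation}\label{O1}
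Let $\gamma$ be a path in a convex set $C$, and let $W\subseteq\gamma$. Let
$\rho$ be a line, or a ray whose apex is not in $C$. If $\rho$ meets
$\conv(W)$, then $\rho$ meets $\gamma$.
\end{observation}
\begin{proof}
The connected set $\gamma$ does not lie strictly on one side of $\ell(\rho)$,
so it meets $\ell(\rho)\cap C$. This interval meets $\rho$ and does not
contain an apex of $\rho$, hence it is contained in $\rho$.
\end{proof}

Let $Q$ be a smallest axis-parallel square that meets every member of $\R$,
let $o$ be its center, and let $\lambda$ be its side length. An axis-parallel
square meets $\rho$ exactly when their projections overlap on both axes and
on a normal of $\rho$. These conditions are linear in $o$ and $\lambda$.
Linear programs with a fixed number of variables are solvable in linear
time~\cite{M84}, so $Q$ is found in $O(n)$ time, as are the rectangles
in~\cite{D12}. If $\lambda=0$, the point $o$ is an optimal solution, so assume
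$\lambda>0$. As the members of $\R$ are unbounded, the boundary of any convex
polygon that meets all of them is a TSP tour. Conversely, any curve fits in an
axis-parallel square whose side is the length of the curve. This gives:

\begin{observation}\label{O2}
The lengths of a shortest TSP path and of a shortest TSP tour both lie between
$\lambda$ and $4\lambda$.
\end{observation}

An optimal solution need not be close to $Q$. The next lemma, a variant of an
argument in~\cite{DJ12}, disposes of this case. Put $M=400/\eps$, and let $D$
be the disk of radius $M\lambda$ centered at $o$.

\begin{lemma}\label{L1}
There is an $O(n/\eps)$-time procedure that either fails or returns a segment
meeting every member of $\R$, with the following guarantee. If a curve
$\gamma\not\subseteq D$ with $\diam(\gamma)\le4\lambda$ meets every member of
$\R$, then a segment of length at most $\diam(\gamma)+\eps\lambda$ is returned.
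\end{lemma}
\begin{proof}
Fix $O(M)$ directions so that every direction is within angle $1/M$ of one of
them. Take each in turn as the positive $x$-axis, with origin $o$, and skip it
if some member of $\R$ becomes vertical. Find a shortest segment
$\{x_0\}\times[y_1,y_2]$ meeting all members of $\R$ by the linear program
\begin{align*}
\textup{minimize} \quad & y_2-y_1 \\
\textup{subject to} \quad & \left\{
\begin{array}{ll}
y_1\le ax_0+b\le y_2, & \rho\in\R,\ \ \ell(\rho): y=ax+b,\\
x_0\ge x(p), & p \text{ the apex of a ray pointing right},\\
x_0\le x(p), & p \text{ the apex of a ray pointing left}.
\end{array}\right.
\end{align*}
Return the shortest segment found, if there is one.

Let $q\in\gamma$ satisfy $d=|oq|>M\lambda$, and consider the chosen direction
closest to that of $q-o$. Then $x(q)\ge d/2$ and $|y(q)|\le d/M$. Each
$\rho\in\R$ contains a point $u\in Q$ and a point $v\in\gamma$, and
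\[ x(v)-x(u)\ge d/2-5\lambda\ge d/4,\qquad
   |y(v)-y(u)|\le d/M+5\lambda\le 6d/M. \]
So the slope of $\rho$ is at most $24/M$ in absolute value. For
$x_0=x(q)-4\lambda$ we have $x(u)\le x_0\le x(v)\le x_0+8\lambda$. Hence
$\rho$ meets the line $x=x_0$ at a height within $192\lambda/M$ of $y(v)$, and
the optimum of the program is at most
$\diam(\gamma)+384\lambda/M\le\diam(\gamma)+\eps\lambda$.
\end{proof}

\section{TSP paths in almost linear time} \label{sec:scheme}

This section contains the proof of Theorem~\ref{T1}. All implied constants in
it are absolute. We obtain the ratio $1+O(\eps)$, which suffices after
dividing $\eps$ by a constant.

\paragraph{The quadtree.}
Scale the input so that $\lambda=n/\eps$, and let $h$ be the least integer
with $2^{h-1}\ge 2M\lambda+4$. By Observation~\ref{O2},
\begin{equation}\label{E1}
n\le\eps L,\qquad 2^h=O(n/\eps^2)=O(L/\eps),\qquad h=O(\log(n/\eps))=O(L).
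\end{equation}
Translate the input so that $D$ lies in the interior of $[0,2^{h-1}]^2$ and no
apex in $[-2^h,2^h]^2$ has an integer coordinate. For this, set both
coordinates of $o$ to $2^{h-2}+i/(2n+1)$ for a suitable $i\in\{0,\ldots,2n\}$.
Each coordinate of an apex excludes at most one $i$, which binary search
finds in $O(h)$ time.

Choose $t\in\{0,\ldots,2^{h-1}-1\}$ uniformly at random. The \emph{root} is
the square $[-t,2^h-t]^2$. Splitting it repeatedly into four equal squares
gives the \emph{cells}. Cells are closed, and those of \emph{level} $j$ have
side $2^j$, for $0\le j\le h$. Let $\R(C)$ be the set of rays with apex in the
cell $C$; these apexes lie in the interior of $C$.

Let $N$ be the least power of two with $N\ge(h/\eps)^6$, and put
\begin{equation}\label{E2}
m=2\lceil 1/\eps\rceil+13,\qquad
k=\lceil \eps^{-2}\sqrt h\,\log N\rceil,\qquad
\kappa=c_1k\log N,\qquad
\Psi=c_2\,m\kappa\log N,
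\end{equation}
where $c_1,c_2$ are sufficiently large integer constants. With level $j$ we
associate the lattice $\Lambda_j=(-t,-t)+(2^j/N)\,\mathbb Z^2$. Note that
$\Lambda_{j+1}\subseteq\Lambda_j$.

\paragraph{Subproblems.}
Let $C$ be a cell of level $j$. A \emph{sketch} in $C$ is a triple $(a,b,W)$,
where $a,b\in C\cap\Lambda_j$ and $W$ is a nonempty set of at most $\kappa$
points of $C\cap\Lambda_j$. Its \emph{hull} is $\conv(W)$. A path
\emph{realizes} the sketch if it lies in $C$, runs from $a$ to $b$, and
contains $W$.

Let $(a_i,b_i,W_i)$, $i=1,\ldots,q$, be a nonempty sequence of sketches in
children of $C$. Paths realizing them can be extended to a single path
realizing $(a,b,W)$: connect them by segments, and reach each point of $W$ by
a detour out and back. The added length is the \emph{joining cost}
\begin{equation}\label{E3}
|aa_1|+\sum_{i=1}^{q-1}|b_ia_{i+1}|+|b_qb|
+2\sum_{w\in W}\dist(w,W_1\cup\cdots\cup W_q).
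\end{equation}

Next we specify the sets of rays that a subproblem may be asked to visit. Let
$U$ be the interior of $C$ and $c$ its center. Let $V(C)$ consist of the
points $v\notin U$ that, for some $i$ with $j\le i<h$, lie both in $\Lambda_i$
and in the cell of level $i+1$ containing $C$. An \emph{angle function} with
\emph{pole} $v\in V(C)$ is a continuous function $f:U\to\mathbb R$ such that
$f(p)$ is an argument (polar angle) of $v-p$ for every $p\in U$, and
$|f(c)|\le16mh$. It is determined by $v$ and $f(c)$. Since
$|V(C)|\le h(2N+1)^2$, there are $N^{O(1)}$ angle functions.

A nonempty set $F$ of angle functions \emph{covers} a ray with apex $p\in U$
if some argument of the direction of the ray lies in the interval
\[ \Big[\min_{f\in F}f(p),\ \max_{f\in F}f(p)\Big]. \]
This can be tested in $O(|F|)$ time, by storing each angle as a vector
together with a number of full turns. A set $S\subseteq\R(C)$ is
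\emph{admissible} if there is a list of such sets $F$, of total size at most
$\Psi$, for which $S$ consists of the rays of $\R(C)$ covered by no set in the
list. There are $N^{O(\Psi)}$ lists, and the empty list shows that $\R(C)$ is
admissible.

A \emph{state} of $C$ consists of a list of at most $m$ sketches in $C$ and an
admissible set $S$. A \emph{solution} of the state is a collection of paths,
one realizing each sketch, whose union meets all rays in $S$.

\medskip
\noindent{\bf Algorithm~A1.}
\begin{enumerate}
\item Starting from the root, split every cell of positive level that contains
an apex. Process the resulting tree bottom-up, giving a value to every state
of every cell by Steps 2 and 3.
\item At a leaf, the value is $\infty$ if the list of sketches is empty and
$S\ne\emptyset$. Otherwise it is $3|S|$ plus the sum, over the sketches
$(a,b,W)$, of the length of a shortest realizing path. This path is found by
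trying all orders of $W$.
\item At any other cell $C$, try all choices of one state for each child, and
all ways to partition the sketches of these states into nonempty sequences,
one for each sketch of $C$. A choice is valid if it satisfies:
\begin{itemize}
\item[$(*)$] every ray of $S$ with apex in a child $C'$ belongs to the set
chosen for $C'$, or meets the hull of a sketch chosen for another child.
\end{itemize}
The value is the minimum, over valid choices, of the sum of the four values
and the joining costs. It is $\infty$ if no choice is valid.
\item Consider the states of the root $C_0$ that have finite value,
$S=\R(C_0)$, and exactly one sketch, whose hull meets every member of
$\R\setminus\R(C_0)$. If there are any, trace back a solution for one of
least value.
\item Return the shortest among the path from Step 4, the segment from
Lemma~\ref{L1} (when these exist), and the boundary of $Q$.
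\end{enumerate}

\begin{lemma}\label{L2}
Algorithm A1 returns a TSP path, of length at most the value of any state
considered in Step~4. It runs in
$n\cdot2^{O(\eps^{-3}\sqrt h\,\log^4(h/\eps))}$ time.
\end{lemma}
\begin{proof}
We show by induction that a state of finite value has a solution whose total
length is at most that value. A leaf with $S\neq\emptyset$ is a unit cell, so
each apex can be reached by a detour of length at most $2\sqrt2<3$. At any
other cell, join the solutions of the children. By $(*)$, a ray of $S$ is met
either by the solution of its own child, or, by Observation~\ref{O1}, by the
solution of another child. At the root, Observation~\ref{O1} shows that the
members of $\R\setminus\R(C_0)$ are met as well.

Each cell has $N^{O(m\kappa+\Psi)}=N^{O(\Psi)}$ states. There are at most
$\kappa!=N^{O(\kappa)}$ orders in Step 2, and $m^{O(m)}$ partitions in Step 3.
So a cell $C$ takes $(1+|\R(C)|)\,N^{O(\Psi)}$ time. The sum of $1+|\R(C)|$
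over the tree is $O(nh)$, and $\Psi\log N=O(\eps^{-3}\sqrt h\,\log^4N)$.
\end{proof}

\paragraph{The pieces of a short path.}
It remains to bound the length. If $\gamma^*\not\subseteq D$, the segment from
Lemma~\ref{L1} has length at most $(1+\eps)L$. Assume from now on that
$\gamma^*\subseteq D$.

The \emph{grid lines} are the lines $x=i$ and $y=i$ for integers $i$. Call a
polygonal path \emph{generic} if it has no vertex on a grid line and avoids
$\mathbb Z^2$. The \emph{pieces} of a generic path in a cell $C$ are its
maximal subpaths contained in $C$. The following is a version for open curves,
without portals, of Arora's structure theorem~\cite{A98}. It is proved in the
Appendix by his patching argument.

\begin{lemma}\label{L3}
With probability at least $1/2$ over $t$, there is a generic path $\gamma$ in
the interior of the root such that:
{\rm (i)} $\len(\gamma)\le(1+O(\eps))L$;
{\rm (ii)} $\gamma$ has at most $m$ pieces in each cell;
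{\rm (iii)} every member of $\R$ meets a unit cell in which $\gamma$ has a piece.
\end{lemma}

Fix such $t$ and $\gamma$. A piece $\sigma$ is always considered together with
its cell. It inherits the level $j(\sigma)$ of that cell, and we write
$r(\sigma)=2^{j(\sigma)}$. The root has the single piece $\gamma$. A piece of
level $j\ge1$ is a concatenation of pieces of level $j-1$, its
\emph{children}. The path $\gamma$ meets $O(L/2^j+1)$ cells of level $j$. Thus
by~\eqref{E1} there are $O(m(L+h))=O(L/\eps)$ pieces in all, and
\begin{equation}\label{E4}
X:=\sum_\sigma r(\sigma)=O\big(m(hL+2^h)\big)=O(hL/\eps^2).
\end{equation}

The sum of the widths of the pieces grows only like $\sqrt h$. The reason is
the square-sum estimate underlying the analyst's traveling salesman theorem of
Jones~\cite{J90} and Okikiolu~\cite{O92}, which has a short proof for nested
subpaths.

\begin{lemma}\label{L4}
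$\sum_\sigma\wid(\sigma)=O(\sqrt h\,L/\eps)$.
\end{lemma}
\begin{proof}
The \emph{chord} of a piece $\sigma$ is the segment $uv$ between its
endpoints. At level $0$, let $e(\sigma)=\len(\sigma)-|uv|$. At higher levels,
let $e(\sigma)$ be the total length of the chords of the children minus
$|uv|$. These numbers are nonnegative, and their sum telescopes to at most
$\len(\gamma)=O(L)$.

Let $z$ be any point of $\sigma$ if $j(\sigma)=0$, and an endpoint of a child
otherwise. Then $|uz|+|zv|\le|uv|+e(\sigma)$. Let $d$ be the distance from $z$
to the chord. If it is attained at an interior point of the chord, then
\[ 4d^2\le(|uz|+|zv|)^2-|uv|^2\le e(\sigma)\cdot3\sqrt2\,r(\sigma). \]
If it is attained at an endpoint, say $u$, then $|zv|\ge|uv|$, so
$d\le e(\sigma)$; also $d\le\sqrt2\,r(\sigma)$. In both cases
$d^2\le2r(\sigma)e(\sigma)$. By convexity, the same bound holds for all points
on the chords of the children.

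Now let $\sigma$ have level $j$. A point of $\sigma$ farthest from its chord
lies in a chain of pieces $\tau_0\subseteq\cdots\subseteq\tau_j=\sigma$, with
$\tau_i$ of level $i$. Hence
$\wid(\sigma)\le2\sum_i\sqrt{2^{i+1}e(\tau_i)}$, and the Cauchy--Schwarz
inequality gives
\[ \wid(\sigma)^2\le
4\Big(\sum_{i=0}^j2^{i+1}2^{(j-i)/2}\Big)
 \Big(\sum_{i=0}^j2^{-(j-i)/2}e(\tau_i)\Big)
\le O(r(\sigma))\sum_{\tau}2^{-(j-j(\tau))/2}e(\tau), \]
where $\tau$ ranges over $\sigma$ and its descendants. A piece has only one
ancestor at each higher level, so
$\sum_\sigma\wid(\sigma)^2/r(\sigma)=O(\sum_\tau e(\tau))=O(L)$. Applying
Cauchy--Schwarz again, $\sum_\sigma\wid(\sigma)=O(\sqrt{XL})$, and the lemma
follows from~\eqref{E4}.
\end{proof}

\paragraph{Sketching the pieces.}
It is classical that a convex curve of bounded diameter is within distance
$O(1/k^2)$ of a $k$-gon; see Dudley~\cite{D74}. We need an enclosing polygon
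that stays in the cell, and whose vertices are close to the given points, with
an error proportional to the width.

\begin{lemma}\label{L5}
Let $C$ be a cell of side $r=2^j$, and let $P\subset C$ be a finite nonempty
set contained in a strip of width $\omega\ge r/N$. There is a set
$W\subseteq C\cap\Lambda_j$ of $O(k\log N)$ points such that
$P\subseteq\conv(W)$ and every point of $W$ is within distance
$\omega/k^2+2r/N$ of $P$.
\end{lemma}
\begin{proof}
Take coordinates in which $C=[0,r]^2$, and put $K=\conv(P)$ and
$\xi=\omega/(2k^2)$. If $K$ is a point or a segment, select its vertices.
Otherwise we select $O(k\log N)$ vertices so that each boundary arc between
consecutive selected vertices $u,v$ is either a single edge or satisfies:
\begin{itemize}
\item[(a)] all its vertices are within distance $\xi$ of the segment $uv$;
\item[(b)] none of the lines $x=\xi$, $x=r-\xi$, $y=\xi$, $y=r-\xi$ strictly
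separates $u$ from $v$.
\end{itemize}

Cut the boundary of $K$ at vertices into at most four arcs, each monotone both
along and across the strip. On such an arc, the angle $\alpha\in[0,\pi/2]$
between an edge and the strip varies monotonically. Group the edges of the arc
according to whether $\alpha\le1/N$ or $2^{i-1}/N<\alpha\le2^i/N$, for
$i=1,2,\ldots$. This gives $O(\log N)$ groups of consecutive edges. If a group
has length $l$ and its angles span an interval of length $\theta$, then
$l\theta\le4\omega$. Indeed, for the first kind of group $l\le4r$ and
$\theta\le1/N$. For the second kind $l\sin(2^{i-1}/N)\le\omega$ and
$\theta\le2^{i-1}/N\le\pi/2$.

Select the endpoints of each group. Divide the group into $3k$ parts of equal
length, and select both endpoints of an edge through each division point.
Also divide its interval of angles into $3k$ equal parts, and select the
vertices at which the angle moves to another part. An arc between consecutive
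selected vertices $u,v$ that is not a single edge now has length at most
$l/(3k)$, and its edges make angles at most $\theta/(3k)$ with $uv$. So it
stays within distance $l\theta/(9k^2)\le\xi$ of the segment $uv$. This proves
(a), and the argument remains valid when more vertices are selected. For each
line in (b), at most two edges of $K$ join a vertex in a fixed open halfplane
of the line to a vertex outside that halfplane. Selecting their endpoints
ensures (b).

For a selected vertex $u$, let $B(u)=C\cap(u+[-\xi,\xi]^2)$. Enlarge $B(u)$ to
the smallest axis-parallel rectangle with corners in $\Lambda_j$; it still
lies in $C$. Let $W$ be the set of corners of all the enlarged rectangles.
Each corner is within distance $\sqrt2(\xi+r/N)\le\omega/k^2+2r/N$ of its
vertex $u$.

The selected vertices clearly lie in $\conv(W)$. Let $z$ be any other vertex,
on the arc from $u$ to $v$. By (a), it is within distance $\xi$ of a point
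$z'=(1-\beta)u+\beta v$ with $0\le\beta\le1$. The set
$(1-\beta)B(u)+\beta B(v)$ is an axis-parallel rectangle contained in
$\conv(W)$, and its left side has abscissa
\[ (1-\beta)\max(0,x(u)-\xi)+\beta\max(0,x(v)-\xi). \]
By (b), this equals $0$ or $x(z')-\xi$, so it is at most $x(z)$. The other
three sides are symmetric. Thus the rectangle contains $z$.
\end{proof}

\begin{lemma}\label{L6}
Each piece $\sigma$ can be given a sketch in its cell, with hull $H(\sigma)$,
and a path $\hat\sigma$ realizing this sketch, so that:
\begin{itemize}
\item[\rm(i)] $H(\sigma)$ contains the endpoints of $\sigma$, and the hulls of
all its children;
\item[\rm(ii)] every member of $\R$ meets the hull of some piece of level $0$;
\item[\rm(iii)] if $\sigma$ has children $\tau_1,\ldots,\tau_q$ in this order,
then $\len(\hat\sigma)$ equals $\sum_i\len(\hat\tau_i)$ plus the joining cost
of the corresponding sketches;
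\item[\rm(iv)] at the root, $\len(\hat\gamma)\le(1+O(\eps))L$.
\end{itemize}
\end{lemma}
\begin{proof}
For a piece $\sigma$ in a cell $C$ of level $j$, let $a(\sigma)$ and
$b(\sigma)$ be points of $C\cap\Lambda_j$ nearest to its first and last point.
Put
\[ \omega(\sigma)=\wid(\sigma)+2+4r(\sigma)/N. \]
This quantity does not decrease from a child to its parent. We construct the
sets $W(\sigma)$ bottom-up, maintaining that
\begin{equation}\label{E5}
\dist(w,\sigma)\le2+\frac{4r(\sigma)}N+\frac{5j\,\omega(\sigma)}{k^2}
\qquad\text{for all } w\in W(\sigma).
\end{equation}
As $k^2\ge5h$, the right side is at most $2\omega(\sigma)$.

At level $0$, take for each endpoint of $\sigma$ a square of the lattice
$\Lambda_0$ that lies in $C$ and contains it, and put its corners in
$W(\sigma)$. In addition, for each member of $\R$, mark one piece in the unit
cell given by Lemma~\ref{L3}(iii). For a marked piece, add the four corners of
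its cell to $W(\sigma)$. Then (ii) and~\eqref{E5} hold. Let $\hat\sigma$ be
the segment $a(\sigma)b(\sigma)$ with a detour from its nearer endpoint to
each point of $W(\sigma)$. Its length is at most $\len(\sigma)+O(1/N)$, plus
$O(1)$ if $\sigma$ is marked.

At level $j\ge1$, let $P$ be the union of the sets $W(\tau)$ over the children
$\tau$. By~\eqref{E5}, $P$ is within distance $2\omega(\sigma)$ of $\sigma$,
so it lies in a strip of width $5\omega(\sigma)$. Let $W(\sigma)$ be given by
Lemma~\ref{L5}; it has at most $\kappa$ points if $c_1$ is large enough. Each
of its points is within distance
\begin{equation}\label{E6}
5\omega(\sigma)/k^2+2r(\sigma)/N
\end{equation}
of $P$. Adding~\eqref{E6} to the bound~\eqref{E5} for the children, whose
cells have side $r(\sigma)/2$, gives~\eqref{E5} for $\sigma$. Obtain
$\hat\sigma$ by joining the paths of the children. Then (i) and (iii) hold.

To prove (iv), add up the lengths at level $0$ and all the joining costs.
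Rounding moves the endpoints of a piece $\sigma$ by at most $r(\sigma)/N$, so
the connecting segments in~\eqref{E3} have total length $O(X/N)$. The detours
are bounded by~\eqref{E6}. Therefore
\[ \len(\hat\gamma)\le\len(\gamma)+O(n)+O\Big(\frac{\kappa X}{N}\Big)
 +O\Big(\frac{\kappa}{k^2}\Big)\sum_\sigma\omega(\sigma). \]
Here $n\le\eps L$. By~\eqref{E2}, \eqref{E4} and $\log^2N=O(h/\eps)$, we have
$\kappa X/N=O(\eps^{-5}h^{5/2}L/N)=O(\eps L)$. Finally,
$\kappa/k^2=O(\eps^2/\sqrt h)$, while Lemma~\ref{L4} and the count of the
pieces give $\sum_\sigma\omega(\sigma)=O(\sqrt h\,L/\eps)$. So the last term
is also $O(\eps L)$.
\end{proof}

\paragraph{The rays left to a cell.}
The \emph{outer pieces} of a cell $C$ are the pieces in the siblings of $C$
and in the siblings of its ancestors. Together with the pieces in $C$, they
partition $\gamma$. Let $S^*(C)$ be the set of rays in $\R(C)$ that miss
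$H(\sigma)$ for every outer piece $\sigma$. The outer pieces come from up to
$h$ levels, and recording all their hulls would be too expensive. The next
lemma shows that much less information determines $S^*(C)$.

\begin{lemma}\label{L7}
For every cell $C$, the set $S^*(C)$ is admissible.
\end{lemma}
\begin{proof}
Let $C$ have level $j$, interior $U$ and center $c$. The pieces in $C$ divide
the outer pieces into at most $m+1$ \emph{runs}, each consisting of pieces
consecutive along $\gamma$. There are at most $3mh$ outer pieces.

Consider one run. Each hull $H$ in it is convex and disjoint from $U$, so the
argument of $z-p$ has a continuous branch $\theta_H(p,z)$ on $U\times H$. By
Lemma~\ref{L6}(i), consecutive hulls $H,H'$ share a point $z$. Choose the
branches one after another so that $\theta_H(\cdot,z)=\theta_{H'}(\cdot,z)$,
starting with a branch that takes a value in $[0,2\pi)$ when $p=c$. A hull
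subtends an angle less than $\pi$, so
$|\theta_H(c,z)|\le2\pi+3mh\pi\le16mh$ throughout. Let $F$ be the set of
functions $\theta_H(\cdot,v)$, where $H$ is a hull of the run and $v$ is a
vertex of $H$. These are angle functions.

For fixed $p$, the range of $\theta_H(p,\cdot)$ is an interval whose endpoints
are attained at vertices of $H$. The intervals of consecutive hulls intersect,
so their union is $[\min_Ff(p),\max_Ff(p)]$. Consequently $F$ covers exactly
those rays of $\R(C)$ that meet a hull of the run. It remains to shrink the
sets $F$ without changing their pointwise maxima and minima.

Give each $f\in F$ the level of one piece from which it arises. Put
$j'=j+\log(8N^2)$, and call $f$ \emph{near} if its level is at most $j'$, and
\emph{far} otherwise. Each level has at most $3m$ outer pieces, so all runs
together have $O(m\kappa\log N)$ near functions. We keep them all. Among the
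far functions of $F$, let $G$ be an inclusion-minimal subset with the same
pointwise maximum on $U$. We claim that
\begin{equation}\label{E7}
|G|\le2\log h+2.
\end{equation}

By minimality, each member of $G$ strictly exceeds all the others somewhere in
$U$. Since $U$ is connected, any two members agree at some point $p\in U$.
Their poles are then distinct, as otherwise the functions would coincide, and
they lie on a common ray from $p$. In particular, \emph{the line through any
two poles meets $U$}.

No three poles are collinear. For suppose that $f_u,f_v,f_w\in G$ have poles
$u,v,w$ in this order on a line $\ell$. A point $p$ with $f_u(p)=f_v(p)$ lies
on $\ell$, outside the segment $uv$. The interval $\ell\cap U$ contains $p$
but neither $u$ nor $v$, so it is disjoint from $uv$. Likewise it is disjoint
from $vw$. Hence the argument of $z-p$ has a continuous branch $\theta(p,z)$
on $U\times uw$ with $\theta(\cdot,v)=f_v$. Evaluating it at the points where
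$f_u=f_v$ and where $f_v=f_w$ shows that $\theta(\cdot,u)=f_u$ and
$\theta(\cdot,w)=f_w$. For every $p\in U$, the function $\theta(p,\cdot)$ is
monotone along $uw$. So $f_v\le\max(f_u,f_w)$ on $U$, contrary to minimality.

Now take any three members of $G$, with poles $u,v,w$ and levels
$i_1\le i_2\le i_3$, and let $\Delta>0$ be twice the area of the triangle
$uvw$. The lattices are nested, so the coordinates of $u-v$ are multiples of
$2^{i_1}/N$, and those of $w-v$ are multiples of $2^{i_2}/N$. Thus
\[ \Delta\ge2^{i_1+i_2}/N^2. \]
On the other hand, the triangle lies in the cell of level $i_3+1$ containing
$C$, so its sides have length at most $\sqrt2\cdot2^{i_3+1}$. The lines of its
sides meet $U$, so they pass within distance $2^j/\sqrt2$ of $c$. The
triangles $cuv$, $cvw$, $cwu$ cover $uvw$, and hence
\[ \Delta\le6\cdot2^{j+i_3}. \]
Comparing the two bounds gives $i_1+i_2\le j'+i_3$, that is,
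\[ (i_1-j')+(i_2-j')\le i_3-j'. \]
Sort the members of $G$ by level $i$. The numbers $i-j'$ lie between $1$ and
$h$, and they at least double every two steps. This proves~\eqref{E7}.

The same argument applies to the pointwise minimum. Altogether we keep
$O(m\kappa\log N)+O(m\log h)$ functions, which is at most $\Psi$ if $c_2$ is
large enough.
\end{proof}

\paragraph{The approximation ratio.}
By Lemmas~\ref{L3}(ii) and~\ref{L7}, the sketches of the pieces in a cell $C$,
together with $S^*(C)$, form a state. We claim that for each cell of the tree
built in Step 1, the value of this state is at most
\begin{equation}\label{E8}
\sum_{\sigma\text{ a piece in }C}\len(\hat\sigma)+3|\R(C)|.
\end{equation}
At a leaf, we only need to check that the value is finite. Suppose that
$\rho\in S^*(C)$. By Lemma~\ref{L6}(ii), $\rho$ meets the hull of a piece of
level $0$. By Lemma~\ref{L6}(i), this piece is not part of an outer piece, so
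there is a piece in $C$, as needed.

At any other cell, choose the corresponding states of the children, and
arrange their sketches in the order of the pieces along $\gamma$. The outer
pieces of a child $C'$ are those of $C$ together with the pieces in the other
three children. So a ray of $S^*(C)$ with apex in $C'$ that misses the hulls
of the latter pieces belongs to $S^*(C')$. This is condition $(*)$,
and~\eqref{E8} follows by induction from Lemma~\ref{L6}(iii).

The root has no outer pieces, so $S^*(C_0)=\R(C_0)$. Its single hull meets
every member of $\R$, by Lemma~\ref{L6}(i) and (ii). Its state is therefore
considered in Step 4. By Lemmas~\ref{L2} and~\ref{L6}(iv), Algorithm A1
returns a TSP path of length at most $\len(\hat\gamma)+3n\le(1+O(\eps))L$.
This holds for at least half of the values of $t$.

Finally, consider the exponent $\eps^{-3}\sqrt h\,\log^4(h/\eps)$ in
Lemma~\ref{L2}. It is $O(h^{2/3})$ if $h\ge\eps^{-20}$, and polynomial in
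$1/\eps$ otherwise. Since $h=O(\log(n/\eps))$, the running time is
$2^{(1/\eps)^{O(1)}}\,n\,2^{O(\log^{2/3}n)}$, which proves part (i) of
Theorem~\ref{T1}. Trying all $O(n/\eps^2)$ values of $t$ proves part (ii).

\section{TSP in linear time} \label{sec:linear}

We now turn to Theorem~\ref{T2}. Here $\eps$ is fixed, and the implied
constants may depend on it.

\paragraph{TSP tours.}
As in~\cite{DJ12}, we enumerate the convex polygons of a grid of constant size.

\medskip
\noindent{\bf Algorithm~A2.}
\begin{itemize}
\item[]
Cover $D$ by $O(\eps^{-4})$ squares of a grid of spacing $\eps\lambda$. For
every set of corners of these squares, test whether its convex hull meets all
members of $\R$. Return the shortest among the boundaries of the hulls that
pass the test and the segment of Lemma~\ref{L1}, if there is one, traversed
twice.
\end{itemize}

The algorithm uses $O(n)$ algebraic operations and comparisons. Let $T^*$ be
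an optimal tour. If $T^*\subseteq D$, the hull of the grid squares that meet
$T^*$ passes the test. It is contained in
$\conv(T^*)+[-\eps\lambda,\eps\lambda]^2$, so its perimeter is at most
$\len(T^*)+8\eps\lambda$. Otherwise the doubled segment has length at most
$2\diam(T^*)+2\eps\lambda\le\len(T^*)+2\eps\lambda$. By Observation~\ref{O2}
the ratio is at most $1+8\eps$. Since $\len(T^*)\le2L$, the output is also a
$(2+16\eps)$-approximate TSP path. Replacing $\eps$ by $\eps/16$ proves
part~(i).

\paragraph{TSP paths.}
An algebraic computation tree may use $+,-,\times,/$, square roots and
comparisons, and listing an output vertex counts as a step. We use Ben-Or's
theorem.

\begin{lemma}{\rm~\cite{B83}.}\label{L8}
A subset of $\mathbb R^n$ whose membership problem is decided by an algebraic
computation tree of depth $T$ has at most $2^{O(T+n)}$ connected components.
\end{lemma}

For $\mathbf x=(x_1,\ldots,x_n)\in\mathbb R^n$, let $\R(\mathbf x)$ consist of
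the following $2n$ vertical rays: for each $i$,
\[ \text{the upward ray from }\Big(x_i,\frac1{n+i}\Big)
\quad\text{and the downward ray from }\Big(x_i+\frac12,-\frac1{n+i}\Big). \]
(For an odd number of rays, add the redundant upward ray from $(x_1,0)$.) If
$\mathbf x$ is a permutation of $(1,\ldots,n)$, visiting the $2n$ apexes from
left to right gives a TSP path of length at most $n+4$.

Suppose that a tree of depth $T$ computes a $(2-\eps)$-approximate path. We
build from it a tree of depth $O(T+n)$ with input $\mathbf x$. The new tree
forms $\R(\mathbf x)$ and computes the path $v_1v_2\cdots v_s$. It reverses
the path, if necessary, so that some leftmost vertex precedes some rightmost
vertex. It then computes, in two scans,
\[ a_j=\max_{i\le j}x(v_i),\qquad b_j=\min_{i>j}x(v_i)\qquad(1\le j<s). \]
The nonempty open intervals $(a_j,b_j)$ are pairwise disjoint, because
$b_j\le x(v_{j+1})\le a_{j'}$ for $j<j'$. Over such an interval, the path
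consists only of a part of the edge $v_jv_{j+1}$. Split the interval at the
point where this edge crosses the $x$-axis, if it does. Call a resulting open
interval \emph{low} if $y\le0$ on the edge over it, and \emph{high} otherwise;
in the latter case $y\ge0$ over it.

Since the path meets all the rays, a low interval contains no $x_i$, and a
high interval contains no $x_i+1/2$. Shift the high intervals to the left by
$1/2$, and call these and the low intervals the \emph{gaps}. For every input
$\mathbf x$, no gap contains an $x_i$, and each real number lies in at most
two gaps. The new tree ends by computing the midpoints of the gaps.

Let $\mathbf x$ be a permutation. Every vertical line with abscissa in
$(3/2,n)$ meets the path. If such a line avoids the vertices and is crossed
only once, then it is crossed from left to right, so its abscissa lies in some
$(a_j,b_j)$. Let $\mu$ be the measure of these abscissas. The horizontal
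projections of the edges give
\[ 2(n-3/2)-\mu\le(2-\eps)(n+4),\qquad\text{so}\qquad\mu\ge\eps n-11. \]
The gaps thus cover a subset of $(1,n)$ of measure at least $\mu/2$. They
avoid $1,\ldots,n$, so for large $n$ at least $q=\lceil(\eps n-11)/2\rceil$ of
the intervals $(i,i+1)$, $1\le i<n$, contain a gap. Choose one gap in each of
$q$ such intervals. Their midpoints divide the indices $1,\ldots,n$, according
to the values $x_i$, into $q+1$ nonempty ordered blocks.

Consider the inputs that reach the same leaf as $\mathbf x$, and let $Y$ be
the connected component of this set that contains $\mathbf x$. On $Y$, each
midpoint is a continuous function of the input and never equals a coordinate
of the input. So the set of indices whose coordinates are smaller than a given
midpoint is constant on $Y$. Every permutation in $Y$ therefore has the same
ordered blocks as $\mathbf x$. If the blocks have sizes $n_0,\ldots,n_q$, then
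$Y$ contains at most $n_0!\cdots n_q!\le(n-q)!$ permutations.

It follows that the leaves have at least $n!/(n-q)!\ge q!$ components in
total. There are $2^{O(T+n)}$ leaves. Each has $2^{O(T+n)}$ components, by
Lemma~\ref{L8} applied to the tree that accepts only at that leaf. Hence
$T+n=\Omega(\log q!)=\Omega(n\log n)$, and Theorem~\ref{T2} is proved.

\medskip
Each edge gives rise to at most two gaps. The proof thus also shows that on
the permutation instances every $(2-\eps)$-approximate polygonal path has
$\Omega(n)$ edges. In particular, no algorithm that returns a curve with a
bounded number of edges, such as a rectangle, can achieve a constant ratio
below $2$ for rays.

\section{Final remarks} \label{sec:remarks}

Our bounds leave room for improvement in the running time, in both $n$ and
$\eps$. We single out three questions about TSP paths through $n$ rays in the
plane.

\begin{itemize}
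\item[(1)] For fixed $\eps$, can a $(1+\eps)$-approximate path be computed in
$O(n\log n)$ time, matching Theorem~\ref{T2}(ii)?
\item[(2)] Can it be computed in time polynomial in both $n$ and $1/\eps$?
\item[(3)] Is the ratio $2$ itself attainable in linear time?
\end{itemize}

\section*{Appendix}

\paragraph{Proof of Lemma~\ref{L3}.}
For each member of $\R$, choose a point where $\gamma^*$ meets it, and move
this point into the interior of a unit grid square that contains it. Let
$\gamma_0$ be the polygonal path through the moved points, in the order given
by $\gamma^*$. The moved points can be chosen so that $\gamma_0$ is generic
and its crossings with the grid lines are distinct points. This path does not
depend on $t$, and it lies in the interior of $[0,2^{h-1}]^2$. It satisfies
(iii), its length is at most $L+2\sqrt2\,n=(1+O(\eps))L$, and it has at most
$\sqrt2\,\len(\gamma_0)+2n=O(L)$ crossings with grid lines.

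\medskip
\emph{Choosing the intervals to patch.}
Put $s=\lceil1/\eps\rceil+2$, so that $m=2s+9$. On the grid line $\ell$ given
by $x=i$ or $y=i$, consider the intervals $[i+a2^j,\,i+(a+1)2^j]$ of the other
coordinate, for $a\in\mathbb Z$ and $0\le j<h$. We assign loads and weights to
them bottom-up. The \emph{load} of a unit interval is the number of crossings
of $\gamma_0$ in it, and the load of a longer interval is the sum of the
weights of its halves. An interval with load greater than $s$ is \emph{heavy}
and has \emph{weight} $2$. The weight of any other interval is its load. Each
heavy interval lowers the total by at least $s-1$, so all grid lines together
have $O(L/(s-1))=O(\eps L)$ heavy intervals. None of this depends on $t$.

Call an interval of length $2^j$ on $\ell$ \emph{active} if $2^j$ divides
$i+t$, which happens with probability $2^{-j}$. Within the root, the active
intervals are exactly the sides of the cells of level less than $h$. The
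expected total length of the active heavy intervals equals the number of heavy
intervals. By Markov's inequality, this length is $O(\eps L)$ with probability
at least $1/2$. We patch the inclusion-maximal active heavy intervals.

\medskip
\emph{Patching.}
Let $I$ be such an interval on $\ell$, and let $z_1,\ldots,z_q$ be the
crossings of $\gamma_0$ with $I$, in their order along $\ell$. Around each
$z_i$, delete the part $z_i^-z_i^+$ of the edge that is within distance $\eta$
of $\ell$, where all points $z_i^-$ lie on the same side of $\ell$. Here
$\eta>0$ is so small that the deleted parts have length less than $1$, are
pairwise disjoint, and meet no vertex of $\gamma_0$ and no other grid line.

Add the path $z_1^-z_2^-\cdots z_q^-$. Working from its last edge to its
first, double edges as needed to give $z_q^-,\ldots,z_2^-$ even degree. Do the
same on the other side. Summing the degrees on each side shows that the
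degrees of $z_1^-$ and $z_1^+$ both have the parity of $q$. Make them even by
adding one or two copies of $z_1^-z_1^+$. The length grows by at most $5|I|$.

After all patches, the multigraph is connected, and only the two endpoints of
$\gamma_0$ have odd degree. Let $\gamma$ be an Euler trail in it. This path is
generic, lies in $\conv(\gamma_0)$, and contains the vertices of $\gamma_0$.
So it satisfies (i) and (iii).

\medskip
\emph{Counting the pieces.}
Let $J$ be a side of a cell of level $j<h$. First count its crossings with
edges that run along edges of $\gamma_0$. If $J$ lies in a patched interval,
there are at most two. Otherwise, the patched intervals that overlap $J$ are
its maximal heavy subintervals, and the number of these crossings is at most
the weight of $J$, hence at most $s$.

Any other crossing comes from an edge added parallel to a patched interval $I$
that is perpendicular to $J$. In this case $J$ meets the relative interior of
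$I$. Both are sides of cells, so $I$ is longer than $J$ and meets $J$ at an
endpoint of $J$. Each endpoint of $J$ is interior to at most one such $I$, and
$I$ contributes at most two crossings. Thus $J$ is crossed at most $s+4$
times.

Each end of a piece is either a crossing with the boundary of its cell or an
endpoint of $\gamma$. So a cell has at most $(4(s+4)+2)/2=m$ pieces, which
is~(ii). \qed

\end{document}
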